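\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{Bounding the joint error of the deep survival learner\\ via a single least squares comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of a treatment on survival can vary both between patients and over follow-up. The deep survival learner of Sun, Kang and Li estimates it at $J$ time points with one multi-output neural network, and their main theorem bounds the total squared error. The original proof uses a piecewise polynomial expansion in time, network approximation of its coefficients, a Gram matrix condition and an entropy comparison. We give a short, self-contained proof that needs none of these. One conditional expectation and one least squares comparison yield a bound that is linear in $J$, and an identity between exponents shows that this bound implies the stated one. The argument covers every fixed grid, where it improves the rate, and every growing grid allowed by the original Gram matrix condition. An example shows that the stated bound is false if the grid may grow without restriction.
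\end{abstract}

\section{Introduction}

A common way to estimate the conditional average treatment effect (CATE) is to regress a doubly robust pseudo-outcome on covariates. The construction rests on augmented inverse probability weighting \citep{robins1994}, and general error bounds for such two-stage procedures are given by \citet{kennedy2023} and \citet{foster2023}. For censored outcomes, \citet{cui2023} develop causal survival forests, \citet{xu2024} use censoring unbiased transformations, and \citet{frauen2025} construct orthogonal learners.

More recent work treats the CATE as a curve in time. \citet{pryce2026} smooth targeted pseudo-outcomes by a pooled regression. \citet{sun2026} introduce the deep survival learner (DSL), whose outputs at different times share their hidden layers. Their main result, Theorem~6, bounds its error over the whole time grid. In a sequel, \citet{ghosal2026} describe that theory as concerning fixed grids. They go on to bound the time-averaged risk of a spline-based learner, with a constant free of the grid size. Their result does not contain Theorem~6, since the estimator is different and the survival and propensity errors enter as a sum rather than a product.

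The only proof of Theorem~6 known to us is the original one, which has several stages. After a least squares inequality, it expands the CATE in a local polynomial basis in time and shows that the coefficients are H\"older smooth. It approximates the coefficients by ReLU networks and transfers the errors to the grid under an added Gram matrix condition. It then compares the entropies of a joint and a scalar class, appeals to symmetrization, contraction and an entropy integral, and optimizes the size of the basis.

We show that everything after the least squares inequality can be removed. First, bounding the approximation and stochastic errors one output at a time gives a rate linear in the number $J$ of time points. Second, although the rate in Theorem~6 is sublinear in $J$, it is at least of the order of this linear rate whenever $J$ is fixed or the Gram matrix condition holds. This proves the theorem. Third, we show by example that its conclusion can fail on denser grids. The tools are not new. The bias identity, which we rederive, is the usual doubly robust remainder and appears as Theorem~3 of \citet{sun2026}. The least squares comparison is classical \citep{cucker2002} and is also how they prove their single-time Theorem~5. Our contribution is to observe that these two steps already give the joint theorem, and to identify the grids on which it holds.

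Section~\ref{methods} recalls the estimand and the estimator. Section~\ref{theory} states the assumptions and results, and Section~\ref{discussion} considers what they say about joint estimation. Complete proofs follow the references.

\section{Methods}\label{methods}

\subsection{Data Structure, Estimand and Pseudo-outcome}

The setting is that of \citet{sun2026}. A subject has covariates $X\in[0,1]^d$ with law $P_X$, treatment $W\in\{0,1\}$, potential event times $T^0,T^1$, event time $T$ and censoring time $\mathcal C$. The data are $n$ independent copies of $O=(U,\Delta,X,W)$, where $U=\min(T,\mathcal C)$ and $\Delta=\I(T\le\mathcal C)$. The estimand is
\[
\tau_0(x;t)=P(T^1>t\mid X=x)-P(T^0>t\mid X=x),
\]
evaluated on a grid $t_1<\dots<t_J$ in a compact window contained in the support of $U$. The nuisance functions are $e_0^w(x)=P(W=w\mid X=x)$ and
\[
S_0^w(x;t)=P(T>t\mid X=x,W=w),\qquad
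G_0^w(x;t)=P(\mathcal C>t\mid X=x,W=w).
\]
Given estimates $\hat S^w$, $\hat G^w>0$ and $\hat e^w>0$, the pseudo-outcome is $\hat\varphi(t)=\hat\pi^1(t)-\hat\pi^0(t)$, where
\begin{equation}\label{eq:pseudo}
\hat\pi^w(t)=\hat S^w(X;t)+\frac{\I(W=w)}{\hat e^w(X)}
\left\{\frac{\I(U>t)}{\hat G^w(X;t)}-\hat S^w(X;t)\right\}.
\end{equation}

\subsection{Deep Neural Network and Estimation}

Let $\mathcal F_n$ be a class of ReLU networks $f=(f_1,\dots,f_J):[0,1]^d\to\mathbb R^J$ with shared hidden layers. In \citet{sun2026} it is specified by upper bounds on the number of hidden layers, their widths, the number of nonzero parameters and the absolute values of the parameters.

The sample is split into a fixed number of folds. The pseudo-outcome $\hat\varphi_i(t)$ of subject $i$ uses nuisance estimates fitted outside that subject's fold. The DSL estimator $\hat\tau\in\mathcal F_n$ is an exact or approximate minimizer of
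\[
R_n(f)=\frac1n\sum_{i=1}^n\sum_{j=1}^J\{\hat\varphi_i(t_j)-f_j(X_i)\}^2,
\]
and its optimization error is $\delta_{n,J}^2=R_n(\hat\tau)-\inf_{f\in\mathcal F_n}R_n(f)$.

\section{Theoretical Properties}\label{theory}

\emph{Notation:} We identify $\tau_0$ with the vector $(\tau_0(\cdot;t_j))_{j\le J}$ and write $\|f\|^2=\sum_{j=1}^J\|f_j\|_{L_2(P_X)}^2$. The expectation $\E$ integrates over a new observation with all fitted functions held fixed. Under $\E$, the nuisance estimates are those of a fold drawn independently of that observation, with probability proportional to its size. Using one specified fold instead changes nothing below. Put
\[
a_n=n^{-2\beta_x/(2\beta_x+d)},\qquad
K_n=(J/a_n)^{1/(2\beta_t+1)},\qquad
J_n^*=a_n^{-1/(2\beta_t)}=n^{\beta_x/\{\beta_t(2\beta_x+d)\}},
\]
where $\beta_x,\beta_t>0$ are the exponents of the following class.

\begin{definition}[H\"older smoothness]
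Write $\beta_x=q_x+\alpha_x$ and $\beta_t=q_t+\alpha_t$, with $q_x,q_t$ integers and $\alpha_x,\alpha_t\in(0,1]$. A function lies in $\mathcal H^{\beta_x,\beta_t}(M)$ if its mixed derivatives of order at most $q_x$ in $x$ and $q_t$ in $t$ are bounded by $M$, those of order $q_x$ in $x$ are $\alpha_x$-H\"older in $x$, and those of order $q_t$ in $t$ are $\alpha_t$-H\"older in $t$, in both cases with constant $M$.
\end{definition}

Theorem~6 of \citet{sun2026} supposes that $\tau_0\in\mathcal H^{\beta_x,\beta_t}(M)$ and that their Assumptions~1--10 hold for the $J$-output class. We need only the following part of these hypotheses.

\begin{assumption}[Identification and positivity]\label{a:id}
We have $T=T^W$, $(T^0,T^1)\indep W\mid X$ and $\mathcal C\indep T^w\mid(X,W=w)$ for $w=0,1$. For some $c>0$ and almost every $x$, $e_0^w(x)\ge c$, and $G_0^w(x;t)\ge c$ whenever $S_0^w(x;t)>0$.
\end{assumption}

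\begin{assumption}[Nuisance rates]\label{a:nuis}
For each fold and each $w$, uniformly over $x$ and the grid,
\[
|\hat S^w-S_0^w|=O_p(r_n^{(S)}),\qquad
|\hat G^w-G_0^w|=O_p(r_n^{(G)}),\qquad
|\hat e^w-e_0^w|=O_p(r_n^{(e)}),
\]
where the three rates tend to zero. Also $\E\{\hat\varphi(t_j)^2\}<\infty$ for all $j$.
\end{assumption}

\begin{assumption}[Approximation capacity]\label{a:approx}
For a constant $C$, some $f^\star\in\mathcal F_n$ satisfies
$\max_j\sup_x|f_j^\star(x)-\tau_0(x;t_j)|\le Ca_n^{1/2}$.
\end{assumption}

\begin{assumption}[Uniform convergence of the loss]\label{a:emp}
For some $\rho_n\to0$,
\[
Z_n:=\max_j\sup_{f\in\mathcal F_n}
\left|\frac1n\sum_{i=1}^n\{\hat\varphi_i(t_j)-f_j(X_i)\}^2
-\E\big[\{\hat\varphi(t_j)-f_j(X)\}^2\big]\right|=O_p(\rho_n).
\]
\end{assumption}

Assumption~\ref{a:id} follows from their Assumptions~1--5. They require $G_0^w\ge c$ on the support of $(X,T)$, which gives our version because $G_0^w$ is nonincreasing in $t$. Assumptions~\ref{a:nuis}--\ref{a:emp} are their Assumptions~6--9 at the grid points. In particular, $\rho_n$ is the single-time rate, because each output of a network is a scalar network obeying the same four constraints. On a fixed grid, the stochastic bounds at the separate times imply the bounds on the maxima over $j$. When the grid varies with $n$, we read the assumptions uniformly over it, as displayed.

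\begin{theorem}[Joint error rate]\label{thm:main}
Suppose Assumptions~\ref{a:id}--\ref{a:emp} hold, and let $r_n=r_n^{(e)}r_n^{(S)}+r_n^{(G)}$. For any sequence of grids,
\begin{equation}\label{eq:linear}
\|\hat\tau-\tau_0\|^2=O_p\big(Ja_n+J\rho_n+\delta_{n,J}^2+Jr_n^2\big).
\end{equation}
Consequently, if $J$ is fixed, or more generally if $J=O(J_n^*)$, then
\begin{equation}\label{eq:source}
\begin{aligned}
\sum_{j=1}^J\|\hat\tau(\cdot;t_j)-\tau_0(\cdot;t_j)\|_{L_2(P_X)}^2
=O_p\Big(&J^{1/(2\beta_t+1)}n^{-4\beta_t\beta_x/\{(2\beta_t+1)(2\beta_x+d)\}}\\
&+\big(Jn^{2\beta_x/(2\beta_x+d)}\big)^{1/(2\beta_t+1)}\rho_n
+\delta_{n,J}^2+Jr_n^2\Big).
\end{aligned}
\end{equation}
\end{theorem}

The bound \eqref{eq:source} is the conclusion of Theorem~6 of \citet{sun2026}. Its first two terms are $K_na_n$ and $K_n\rho_n$, so the two bounds are compared by the identity
\begin{equation}\label{eq:ratio}
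J/K_n=(J/J_n^*)^{2\beta_t/(2\beta_t+1)}.
\end{equation}
For fixed $J$, \eqref{eq:linear} improves both terms by a positive power of $n$.

\begin{remark}[Grids covered by the original proof]
Theorem~6 states no growth condition on $J$, but its proof imposes one. That proof uses a basis $(\psi_k)$ of $O(K_n)$ functions, which includes the indicators of the cells of a partition of the time window. It assumes that the matrix $\big(\sum_j\psi_k(t_j)\psi_l(t_j)\big)_{k,l}$ has bounded largest eigenvalue. The diagonal entry for an indicator is the number of grid points in its cell, so each cell holds $O(1)$ points. Hence $J=O(K_n)$, which by \eqref{eq:ratio} is $J=O(J_n^*)$. Theorem~\ref{thm:main} therefore covers all these grids, and it places no condition on their spacing.
\end{remark}

\begin{remark}[Size of the network]
Assumption~\ref{a:approx} holds once $\mathcal F_n$ has room for $J$ single-time approximants side by side. The original proof uses on the order of $K_n$ scalar approximants, and $K_n\to\infty$ even for fixed $J$. One may also replace Assumption~\ref{a:approx} by the requirement that $\mathcal F_n$ contain the particular network $\tilde g$ built in that proof. Its outputs are $\tilde g_j=\sum_{\ell=0}^{q_t}(t_j-u_j)^\ell h_{j\ell}$, where, uniformly in $j$, $|t_j-u_j|=O(1/K_n)$ and $h_{j\ell}$ is within $O(a_n^{1/2})$ of $\partial_t^\ell\tau_0(\cdot;u_j)/\ell!$ in $L_2(P_X)$. For $\tau_0\in\mathcal H^{\beta_x,\beta_t}(M)$, Taylor's theorem gives
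\[
\|\tilde g-\tau_0\|^2=O(Ja_n+JK_n^{-2\beta_t})=O(Ja_n+K_na_n).
\]
Our proof with $f^\star=\tilde g$ then yields \eqref{eq:source} for the same range of $J$.
\end{remark}

The next result, which is not used in the proof of Theorem~\ref{thm:main}, shows that \eqref{eq:source} cannot be read as a bound over arbitrary growing grids.

\begin{theorem}[Failure on dense grids]\label{thm:dense}
Fix $d$, $\beta_x$ and $\beta_t$. There are a data distribution with $\tau_0\in\mathcal H^{\beta_x,\beta_t}(M)$ for some $M$, nuisance estimates, and classes $\mathcal F_n$ defined by the four constraints of Section~\ref{methods}, such that Assumptions~\ref{a:id}--\ref{a:emp} hold for every sequence of grids and the exact minimizer $\hat\tau$ violates \eqref{eq:source} whenever $J$ grows faster than a suitable power of $n$. If $d\ge2\beta_x$, it violates \eqref{eq:source} whenever $J/J_n^*$ is unbounded.
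\end{theorem}

The example also meets the remaining assumptions of \citet{sun2026}. Its covariates are uniform, its pseudo-outcomes are bounded, $G_0^w\ge1/4$ on the support of $(X,T)$, and there is no optimization error.

\section{Discussion}\label{discussion}

The joint error bound for the DSL follows from the same least squares comparison as the single-time bound, applied to vector-valued functions. Given the assumed approximation and uniform convergence rates, neither smoothness in time nor the sharing of hidden layers enters the argument.

This affects the comparison with separate fits, whose approximation term is $Ja_n$. By \eqref{eq:ratio}, the term $K_na_n$ is of smaller order only when $J/J_n^*\to\infty$. In that regime the Gram matrix condition fails, and by Theorem~\ref{thm:dense} the bound itself can fail. Thus \eqref{eq:source} does not establish a faster rate for joint estimation. Joint estimation may have other advantages, and \citet{ghosal2026} obtain one in their bounds for temporal contrasts.

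The range $J=O(J_n^*)$ is exact when $d\ge2\beta_x$. For $d<2\beta_x$, our example shows that some growth restriction is necessary but does not locate the threshold.

\section*{Supplementary Materials}

\noindent\textbf{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m_j(x)=\E\{\hat\varphi(t_j)\mid X=x\}$ and $m=(m_1,\dots,m_J)$.

We first bound $m-\tau_0$. Fix a fold, a treatment $w$ and a grid point $t$, and drop them from the notation. Consistency and independent censoring give $\E\{\I(W=w)\I(U>t)\mid X\}=e_0S_0G_0$. Hence, by \eqref{eq:pseudo},
\[
\E(\hat\pi\mid X)-S_0
=\hat S-S_0+\frac{e_0}{\hat e}\left(\frac{S_0G_0}{\hat G}-\hat S\right)
=\frac{(\hat e-e_0)(\hat S-S_0)}{\hat e}+\frac{e_0S_0(G_0-\hat G)}{\hat e\,\hat G}.
\]
By Assumptions~\ref{a:id} and~\ref{a:nuis}, with probability tending to one, $\hat e\ge c/2$, and $\hat G\ge c/2$ wherever $S_0>0$. The right side is therefore $O_p(r_n)$, uniformly over folds, treatments, grid points and almost all $x$. Consistency and unconfoundedness give $\tau_0=S_0^1-S_0^0$. Subtracting the two treatments and averaging over folds, we obtain
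\begin{equation}\label{eq:bias}
\|m-\tau_0\|^2=O_p(Jr_n^2).
\end{equation}

We next compare $\hat\tau$ with $f^\star$. Let $R(f)=\sum_j\E[\{\hat\varphi(t_j)-f_j(X)\}^2]$. Since $m$ is the conditional mean, $R(f)=R(m)+\|f-m\|^2$. Moreover, $|R_n-R|\le JZ_n$ on $\mathcal F_n$, and $R_n(\hat\tau)\le R_n(f^\star)+\delta_{n,J}^2$. Thus
\[
\|\hat\tau-m\|^2-\|f^\star-m\|^2=R(\hat\tau)-R(f^\star)\le2JZ_n+\delta_{n,J}^2.
\]
Taking square roots and using the triangle inequality twice gives
\[
\|\hat\tau-\tau_0\|\le\|f^\star-\tau_0\|+2\|m-\tau_0\|+(2JZ_n+\delta_{n,J}^2)^{1/2}.
\]
Here $\|f^\star-\tau_0\|^2\le C^2Ja_n$ by Assumption~\ref{a:approx}, and $Z_n=O_p(\rho_n)$ by Assumption~\ref{a:emp}. Together with \eqref{eq:bias}, this proves \eqref{eq:linear}.

Finally, suppose $J=O(J_n^*)$, as is the case for fixed $J$ because $J_n^*\ge1$. Then $J^{2\beta_t+1}=O(J/a_n)$, that is, $J=O(K_n)$. Hence $Ja_n+J\rho_n=O(K_na_n+K_n\rho_n)$, and \eqref{eq:source} follows.
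\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
We first specify the distribution. Take the time window $[1,2]$, and put
\[
B=1/(d+3),\qquad g_b(x)=b+b^2(1+x_1+\dots+x_d),
\]
so that $0<g_B<1/2$ on $[0,1]^d$. Let $X$, $W$, $\mathcal C$ and $\xi$ be independent and uniform on $[0,1]^d$, $\{0,1\}$, $[0,4]$ and $[0,1]$, respectively. Set $T^0=1/2$. Set $T^1=3$ if $\xi\le g_B(X)$ and $T^1=1/2$ otherwise, and let $T=T^W$. Assumption~\ref{a:id} holds with $c=1/4$, and the support of $U$ contains the window. On the window, $\tau_0(x;t)=g_B(x)$ is affine in $x$ and constant in $t$, so it lies in $\mathcal H^{\beta_x,\beta_t}(M)$ for some $M$.

Use the true nuisance functions as estimates. Then
\[
\hat\varphi(t)=(1-2W)g_B(X)+\frac{2W\,\I(U>t)}{1-t/4},\qquad 1\le t\le2,
\]
is bounded, and Assumption~\ref{a:nuis} holds with all three rates equal to $1/n$.

Let $\mathcal F_n$ consist of all $J$-output networks with one hidden layer of width one, at most $d+1+2J$ nonzero parameters (which is no restriction), and all parameters bounded in absolute value by $B_n=B(1-a_n^{1/2})$. Every output has the form
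\[
f_j(x)=v_j\max(u^\top x+u_0,0)+c_j\le g_{B_n}(x),
\]
with equality for all $j$ and $x$ when every parameter equals $B_n$. Also
\[
g_B(x)-g_{B_n}(x)=(B-B_n)\{1+(B+B_n)(1+x_1+\dots+x_d)\}
\in\big[Ba_n^{1/2},\,3Ba_n^{1/2}\big].
\]
The upper bound verifies Assumption~\ref{a:approx}, and the lower bound gives
\begin{equation}\label{eq:lower}
\|f-\tau_0\|^2\ge B^2Ja_n\qquad\text{for every }f\in\mathcal F_n.
\end{equation}
The parameter set is compact, so an exact minimizer exists and $\delta_{n,J}=0$.

To verify Assumption~\ref{a:emp}, we use three standard facts \citep[Examples~19.6, 19.7 and~19.20]{vdv1998}. Indicators of half-lines form a Donsker class. So does a uniformly bounded family that is uniformly Lipschitz in a parameter ranging over a bounded Euclidean set. Sums and products of uniformly bounded Donsker classes are Donsker. It follows that the functions
\[
\{\hat\varphi(t)-v\max(u^\top X+u_0,0)-c_0\}^2,\qquad
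t\in[1,2],\quad (u,u_0,v,c_0)\in[-B,B]^{d+3},
\]
form a Donsker class. This class does not depend on $n$ or on the grid, and it contains every loss appearing in $Z_n$. Thus Assumption~\ref{a:emp} holds with $\rho_n=n^{-1/2}$.

Since $r_n\le2/n$ and $a_n\ge1/n$, identity \eqref{eq:ratio} shows that the rate in \eqref{eq:source}, divided by $Ja_n$, is at most
\[
\left(\frac{J_n^*}{J}\right)^{2\beta_t/(2\beta_t+1)}
\left(1+\frac{n^{-1/2}}{a_n}\right)+\frac4n .
\]
By \eqref{eq:lower}, the bound \eqref{eq:source} fails whenever this quantity tends to zero along a subsequence. Because $n^{-1/2}/a_n\le n^{1/2}$, this happens when $J/\{J_n^*n^{(2\beta_t+1)/(4\beta_t)}\}\to\infty$. If $d\ge2\beta_x$, then $n^{-1/2}/a_n\le1$, and it happens whenever $J/J_n^*$ is unbounded.
\end{proof}

\end{document}
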